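# A Short Proof of When Transformers Oversmooth

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Transformers often make their tokens more alike from one layer to the next. Dovonon, Bronstein and Kusner showed that, for fixed attention and weights, the dominating eigenvalues of the update decide whether this happens. Their proof diagonalizes the vectorized update, finds the dominating eigenvalue through six cases, and computes the limiting features. How much of this is needed? We show that all three steps can be dropped. A left eigenvector of the attention matrix and an eigenvector of the weights turn the update into a scalar geometric sequence, and the theorem follows from this identity in less than a page. The proof allows complex eigenvalues and arbitrary weights. It also identifies the inputs for which each conclusion holds. The original statement needs this correction, because its positive claims are true for almost every input but not for every input.

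## 1 Introduction

Self-attention (Vaswani et al., 2017) averages tokens, and repeated averaging tends to erase their differences (Dong et al., 2021; Wang et al., 2022). This *oversmoothing* is usually measured in one of three ways: (a) **Input Convergence**, where the tokens become equal; (b) **Angle Convergence**, where they come to point in one direction; and (c) **Rank Collapse**, where they come to lie on one line. Dovonon et al. (2024), henceforth DBK, proved that a residual connection allows each of these to be avoided. Their main result, Theorem 3, says which of them occur for a given spectrum.

But must we compute the features to know whether they oversmooth? In this work we follow only the scalars $u^\top X_\ell z$, where $u$ and $z$ are eigenvectors. Each layer multiplies such a scalar by a constant. Three observations then give the theorem:

- (a) Components that do not dominate vanish after normalization.
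- (b) Rows with a positive weighted average equal to zero cannot align.
- (c) A nonzero $2\times2$ determinant of these scalars rules out rank one.

The argument uses no Kronecker products and never determines which eigenvalue dominates. Ties are handled without finding a limit of the normalized features, which need not exist.

The proof of the main theorem is in Appendix A.1. We also recover the two preparatory theorems of DBK in a few lines each. Our three theorems are numbered to match theirs, and all references are to the arXiv text of their paper.

## 2 Background & Related Work

### 2.1 The Transformer Update

Let $n\ge2$, and let the rows of $X_0=X\in\mathbb R^{n\times d}$ be the input tokens. The update is

$$X_\ell=X_{\ell-1}+AX_{\ell-1}H^\top. \tag{2.1}$$

Here $A\in\mathbb R^{n\times n}$ is a fixed row-stochastic attention matrix, and $H^\top=W_VW_{\rm proj}\in\mathbb R^{d\times d}$ is the product of the value and projection weights. We write $J=\frac1n\mathbf 1\mathbf 1^\top$ and use the Frobenius norm. Transposes never include complex conjugation.

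### 2.2 How Is Oversmoothing Measured?

We use the three measures of DBK, applied to one input $X$ at a time.

**Definition 1 (Input Convergence; Wang et al., 2022).** The ratio $\|(I-J)X_\ell\|/\|JX_\ell\|$ tends to $0$.

**Definition 2 (Angle Convergence).** The mean cosine of the angle between rows of $X_\ell$, taken over all $\binom n2$ pairs, tends to $1$.

**Definition 3 (Rank Collapse).** The effective rank $\exp(-\sum_k p_k\log p_k)$ of $X_\ell$ (Roy & Vetterli, 2007) tends to $1$. Here the $p_k$ are the singular values of $X_\ell$ divided by their sum.

The choice of norm in Definition 1 does not matter, and a positive number divided by zero is read as $\infty$. A cosine involving a zero row may be given any value in $[-1,1]$.

### 2.3 Earlier Proofs

**Vectorization.** DBK rewrite (2.1) using the $nd\times nd$ matrix $I+H\otimes A$. A six-case lemma locates its dominating eigenvalues, giving their Theorem 1. Expansion in an eigenbasis gives the limiting features, their Theorem 2. Their Theorem 3 is then read off from these features. This route takes the spectrum of $A$ to be real and $I+H\otimes A$ to be diagonalizable. We know of no other proof of the full theorem.

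**Power iteration.** Roth (2024) simplifies the theory for graph convolutions without a residual connection. He treats them as power iteration with a Kronecker product and uses the Jordan form. His argument adapts to a single dominating eigenvalue of (2.1), but does not give the conclusions about ties. Li & Altafini (2026) connect normalized Transformer layers to the power method. Parts (1) and (2) of our proof are also power iteration in essence.

**Graph neural networks.** For symmetric matrices, Di Giovanni et al. (2023) proved earlier that residual graph convolutions can either smooth or sharpen. We follow them in normalizing the features and in stating results for almost every input. Maskey et al. (2023) study directed graphs.

**Decoupling.** Splitting a coupled system along the eigenvectors of its coupling matrix is a classical idea in synchronization and control (Pecora & Carroll, 1998; Fax & Murray, 2004). Chen et al. (2025) compare growth rates of such components to study oversmoothing in residual graph networks. Lemma 1 below is an instance of this idea, and we do not claim it as new. Our contribution is the direct route from it to all parts of the theorem.

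## 3 Which Updates Oversmooth?

### 3.1 Preliminaries

We make the same assumption as DBK, and place no condition on $H$.

**Assumption 1.** The matrix $A$ has positive entries and is diagonalizable over $\mathbb C$.

**Proposition 1 (Perron; Horn & Johnson, 2013, §8.2).** *A positive row-stochastic matrix $A$ has $1$ as an algebraically simple eigenvalue, and its other eigenvalues have modulus less than $1$. There is a vector $\pi$ with positive entries such that $\pi^\top A=\pi^\top$ and $\pi^\top\mathbf 1=1$.*

Let $a_1,\dots,a_n$ be the eigenvalues of $A$. Choose right eigenvectors $v_k$ and dual left eigenvectors $u_k$, so that

$$\sum_{k=1}^n v_ku_k^\top=I,\qquad a_n=1,\quad v_n=\mathbf 1,\quad u_n=\pi,\qquad u_k^\top\mathbf 1=0\ \text{ for }k<n. \tag{3.1}$$

Write $\pi_{\min}$ for the smallest entry of $\pi$.

### 3.2 The Eigenvalues

The whole analysis rests on one identity.

**Lemma 1.** *If $u^\top A=au^\top$ and $H^\top z=hz$, then*

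$$u^\top X_\ell=u^\top X\,(I+aH^\top)^\ell,\qquad u^\top X_\ell z=(1+ah)^\ell\,u^\top Xz. \tag{3.2}$$

**Definition 4 (Dominating pairs).** Let $\rho$ be the maximum of $|1+a_ih|$ over all indices $i$ and all eigenvalues $h$ of $H$. A pair $(i,h)$ is *dominating* if it attains this maximum. Let $D$ be the set of indices $i$ that occur in a dominating pair.

We have $\rho>0$. Otherwise $a_1h=a_nh=-1$, which would force $a_1=a_n$.

The following consequence of convexity replaces the six cases of DBK. We need it only to match their labelling of the eigenvalues.

**Theorem 1.** *Suppose the eigenvalues of $A$ are real and ordered as $a_1\le\dots\le a_n$. If $(i,h)$ is dominating, then $a_i\in\{a_1,a_n\}$ or $h=0$. In particular, if $i\ne n$ then $(1,h)$ is dominating.*

### 3.3 The Features

The next result is the feature representation of DBK. We record it for completeness, but the main proof does not use it.

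**Theorem 2.** *Suppose $H$ is diagonalizable, with eigenvalues $h_j$, eigenvectors $w_j$ and dual left eigenvectors $z_j$. Then*

$$X_\ell=\sum_{(i,j):\ (i,h_j)\text{ dominating}}(1+a_ih_j)^\ell\,(u_i^\top Xz_j)\,v_iw_j^\top+o(\rho^\ell).$$

Instead we use only a few properties of limit points. When no $X_\ell$ is zero, a *profile* is a limit point of the sequence $X_\ell/\|X_\ell\|$. Profiles exist by compactness and have norm $1$.

**Lemma 2.** *Suppose no $X_\ell$ is zero.*

1. *Input convergence holds if and only if every profile has equal rows. In that case angle convergence also holds.*
2. *Rank collapse holds if and only if every profile has rank one.*
3. *If some profile $Y$ satisfies $\|\pi^\top Y\|<\pi_{\min}$, then input convergence and angle convergence both fail.*

### 3.4 The Main Theorem

**Theorem 3.** *Let $A$ satisfy Assumption 1, and let $H$ be any real $d\times d$ matrix.*

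***(1)*** *If $D=\{n\}$, then input convergence, angle convergence and rank collapse hold for almost every $X$.*

***(2)*** *If $n\notin D$, then input convergence and angle convergence fail for almost every $X$. If also $|D|=1$, then rank collapse holds for almost every $X$.*

***(3)*** *Let $(i,h)$ be a dominating pair with $i\neq n$.*

- ***(a)*** *Input convergence and angle convergence both fail for some $X$.*
- ***(b)*** *If $a_i$ and $h$ both have geometric multiplicity at least $2$, then rank collapse fails for some $X$.*

*Moreover, if $H$ is diagonalizable, then input convergence in (a) and rank collapse in (b) fail for almost every $X$, and angle convergence in (a) fails on a nonempty open set.*

**Corollary 1.** *Suppose the residual term is removed from (2.1) and $H$ is not nilpotent. Then all three properties hold for almost every $X$.*

If $H$ is nilpotent, the features without a residual term are eventually zero and the measures are undefined.

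**Relation to the original statement.** Each case of DBK's Theorem 3 is contained in ours.

- Their case (1) has a single dominating eigenvalue $1+a_nh$. This gives $D=\{n\}$.
- Their case (2) has a single dominating eigenvalue $1+a_1h$. This gives $D=\{1\}$.
- Their case (3a) has a tie involving a pair $(i,h)$ with $a_i\ne1$. This is our (3a).
- Their case (3b), as worded in their main text, also requires that $a_1$ and $h$ have geometric multiplicity greater than $1$. By Theorem 1 the pair $(1,h)$ is dominating, so our (3b) applies with $i=1$.

**On quantifiers.** DBK say that an update oversmooths when the relevant limit holds for *all* inputs. Their negative claims therefore assert that some input fails. Theorem 3 proves these claims as stated, for every $H$.

Their positive claims are false for some inputs, and their own argument needs the coefficient of the dominating term to be nonzero. We prove these claims outside a proper linear subspace of inputs. Appendix B shows that this exception is necessary. It also shows that the failures in part (3) need not occur almost everywhere beyond the cases we state.

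## 4 Weights that Control Smoothing

DBK control smoothing by restricting the eigenvalues of $H$. The guarantee for this reparameterization follows from the triangle inequality, even when $A$ has complex eigenvalues.

**Corollary 2.** *If every eigenvalue of $H$ lies in $(0,\infty)$, then $D=\{n\}$, so all three properties hold for almost every $X$. If every eigenvalue of $H$ lies in $[-1,0)$, then $n\notin D$, so input convergence and angle convergence fail for almost every $X$.*

## 5 Discussion

We derived the oversmoothing theorem of DBK from identity (3.2), without their case analysis or their limiting features. The shorter proof also needs fewer hypotheses, since the spectrum of $A$ may be complex and $H$ need not be diagonalizable. The first point matters because positivity does not imply a real spectrum, contrary to DBK's Proposition 1 (see Example 4).

Our analysis has the same scope as theirs. Attention and weights are fixed across layers, and there are no normalization or feed-forward layers. Identity (3.2) depends on this structure, and we make no claims beyond it.

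## References

Chen, Z., Lin, Z., Chen, S., Polyanskiy, Y., and Rigollet, P. Residual connections provably mitigate oversmoothing in graph neural networks. arXiv:2501.00762, 2025.

Di Giovanni, F., Rowbottom, J., Chamberlain, B. P., Markovich, T., and Bronstein, M. M. Understanding convolution on graphs via energies. *TMLR*, 2023.

Dong, Y., Cordonnier, J.-B., and Loukas, A. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. *ICML*, 2021.

Dovonon, G. J-S, Bronstein, M., and Kusner, M. J. Setting the record straight on Transformer oversmoothing. arXiv:2401.04301, 2024. Published in *TMLR*, 2025.

Fax, J. A. and Murray, R. M. Information flow and cooperative control of vehicle formations. *IEEE Transactions on Automatic Control*, 49(9), 2004.

Horn, R. A. and Johnson, C. R. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.

Li, C. and Altafini, C. Analogies between Transformer layers and power method. arXiv:2605.25619, 2026.

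Maskey, S., Paolino, R., Bacho, A., and Kutyniok, G. A fractional graph Laplacian approach to oversmoothing. *NeurIPS*, 2023.

Pecora, L. M. and Carroll, T. L. Master stability functions for synchronized coupled systems. *Physical Review Letters*, 80, 1998.

Roth, A. Simplifying the theory on over-smoothing. arXiv:2407.11876, 2024.

Roy, O. and Vetterli, M. The effective rank: A measure of effective dimensionality. *EUSIPCO*, 2007.

Vaswani, A., et al. Attention is all you need. *NeurIPS*, 2017.

Wang, P., Zheng, W., Chen, T., and Wang, Z. Anti-oversmoothing in deep vision Transformers via the Fourier domain analysis: From theory to practice. *ICLR*, 2022.

# Appendix

## A Proofs

Besides Proposition 1, we use two standard facts:

- If a square matrix has spectral radius less than $1$, its powers tend to $0$ (Horn & Johnson, 2013, Theorem 5.6.12).
- A nonzero polynomial with complex coefficients is nonzero at almost every real point.

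### A.1 The Main Theorem

**Proof of Lemma 1.** Multiplying (2.1) on the left by $u^\top$ gives $u^\top X_\ell=u^\top X_{\ell-1}(I+aH^\top)$. Iterate, then multiply on the right by $z$. ∎

**Proof of Lemma 2.** All three measures are unchanged by scaling. On the unit sphere, the ratio in Definition 1 is continuous with values in $[0,\infty]$, and it vanishes exactly at matrices with equal rows. At such matrices the mean cosine is continuous and equals $1$. The effective rank is continuous on the sphere and equals $1$ exactly at matrices of rank one. Claims 1 and 2 follow by compactness.

For claim 3, let $y_1,\dots,y_n$ be the rows of $Y$. If all their inner products were nonnegative, we would have

$$\|\pi^\top Y\|^2=\sum_{p,q}\pi_p\pi_q\langle y_p,y_q\rangle\ \ge\ \pi_{\min}^2\sum_p\|y_p\|^2=\pi_{\min}^2.$$

So two rows of $Y$ have negative inner product, and the same is true of $X_\ell$ for infinitely many $\ell$. At those layers the mean cosine is at most $1-1/\binom n2$. Hence angle convergence fails, and by claim 1 so does input convergence. ∎

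**Proof of Theorem 3.** Fix a dominating pair $(i,h)$, taking the given one in part (3). Choose $z$ with $H^\top z=hz$ and $\|u_i\|\|z\|=1$, and put $c(X)=|u_i^\top Xz|$. Then $c(X)>0$ outside a proper linear subspace, and we consider only such $X$. By (3.2),

$$\|X_\ell\|\ \ge\ |u_i^\top X_\ell z|=c(X)\,\rho^\ell. \tag{A.1}$$

In particular no $X_\ell$ is zero. Let $Y$ be any profile, and write $B_k=I+a_kH^\top$.

*Parts (1) and (2).* For $k\notin D$, the spectral radius of $B_k$ is less than $\rho$. Hence $u_k^\top X_\ell=u_k^\top XB_k^\ell=o(\rho^\ell)$, and (A.1) gives $u_k^\top Y=0$. By (3.1),

$$Y=\sum_{k\in D}v_k\,(u_k^\top Y).$$

If $|D|=1$, then $Y$ has rank one. If $D=\{n\}$, its rows are equal. If $n\notin D$, then $\pi^\top Y=u_n^\top Y=0$. Lemma 2 now gives both parts.

*Part (3), for diagonalizable $H$.* One change of basis diagonalizes every $B_k$, so there is a constant $C$ with $\|B_k^\ell\|\le C\rho^\ell$ for all $k$ and $\ell$. Therefore $X_\ell=\sum_k v_ku_k^\top XB_k^\ell=O(\rho^\ell)$.

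Take $m=1$ for (a) and $m=2$ for (b). Let the columns of $U$ be $m$ independent eigenvectors of $A^\top$ for $a_i$, with first column $u_i$. Let the columns of $Z$ be $m$ independent eigenvectors of $H^\top$ for $h$. By (3.2),

$$\left|\det\Big(U^\top\frac{X_\ell}{\|X_\ell\|}Z\Big)\right|=\Big(\frac{\rho^\ell}{\|X_\ell\|}\Big)^{m}\,\big|\det(U^\top XZ)\big|.$$

The first factor on the right is bounded away from zero. The polynomial $\det(U^\top XZ)$ is nonzero, because $X\mapsto U^\top XZ$ maps $\mathbb C^{n\times d}$ onto $\mathbb C^{m\times m}$. Thus, for almost every $X$, the matrix $U^\top YZ$ is invertible.

When $m=1$, this gives $u_i^\top Y\neq0$. Since $u_i^\top\mathbf 1=0$, the rows of $Y$ are not all equal, and input convergence fails. When $m=2$, it gives $\operatorname{rank}Y\ge2$, and rank collapse fails.

For angles, $\pi^\top X_\ell=\pi^\top XB_n^\ell$ and (A.1) give $\|\pi^\top Y\|\le C\|\pi^\top X\|/c(X)$. By Lemma 2, angle convergence and input convergence both fail on the open set

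$$\{X:\ C\|\pi^\top X\|<\pi_{\min}\,c(X)\}.$$

This set is nonempty, because replacing $X$ by $X-\mathbf 1\pi^\top X$ makes $\pi^\top X$ zero and leaves $c(X)$ unchanged.

*Part (3), for general $H$.* The real and imaginary parts of the eigenvectors of $H$ span an $H$-invariant subspace. Let the columns of $O$ be an orthonormal basis of it, and write $HO=OH'$. Then $H'$ is diagonalizable, with the same eigenvalues and geometric multiplicities as $H$. An input $X=X'O^\top$ evolves as $X_\ell=X'_\ell O^\top$, where $X'_\ell$ follows (2.1) with weights $H'$. The three measures agree on $X_\ell$ and $X'_\ell$, so the diagonalizable case supplies the required inputs. ∎

### A.2 The Remaining Statements

**Proof of Theorem 1.** If $h\ne0$, the function $t\mapsto|1+th|^2=1+2t\operatorname{Re}h+t^2|h|^2$ is strictly convex. Its maximum on $[a_1,a_n]$ is therefore attained only at endpoints. If $h=0$, the function is constant. The last claim follows because $a_i\neq a_n$ when $i\ne n$. ∎

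**Proof of Theorem 2.** We have $H^\top z_j=h_jz_j$ and $\sum_jz_jw_j^\top=I$. With (3.1), this gives $X_\ell=\sum_{i,j}v_i(u_i^\top X_\ell z_j)w_j^\top$. Apply (3.2) to each term. The terms that do not dominate are $o(\rho^\ell)$. ∎

**Proof of Corollary 1.** Without the residual term, (3.2) holds with $aH^\top$ and $ah$ in place of $I+aH^\top$ and $1+ah$. Now $\rho$ is the spectral radius of $H$, which is positive. Since $|a_k|<1$ for $k<n$, we have $D=\{n\}$. The proof of part (1) applies with $B_k=a_kH^\top$. ∎

**Proof of Corollary 2.** Let $k<n$, so that $|a_k|<1$. If $h>0$, then $|1+a_kh|<1+h$, so $(k,h)$ is not dominating. If $-1\le h<0$, then $|1+a_kh|>1-|h|=|1+h|$, so $(n,h)$ is not dominating. Apply Theorem 3. ∎

## B Why the Statement Takes This Form

In each example $A$ satisfies Assumption 1. The eigenvalues of $J$ are $1$ and $0$, the latter with multiplicity $n-1$.

**Example 1 (The positive claims need exceptional inputs).** Take $n=3$, $A=J$ and $H=\operatorname{diag}(1,0)$. The single dominating eigenvalue is $2$, as in case (1) of DBK. Yet every rank-two $X$ with zero column sums is a fixed point, and has none of the three properties.

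For their case (2), take $A=\frac14\begin{pmatrix}1&3\\3&1\end{pmatrix}$, with eigenvalues $-\frac12$ and $1$, and $H=\operatorname{diag}(-1,0,0)$. The single dominating eigenvalue is $\frac32$. The rank-two input $X=\begin{pmatrix}0&1&0\\0&0&1\end{pmatrix}$ is a fixed point, so rank collapse fails for it.

**Example 2 (In (3a), angle convergence can hold on an open set).** Take $n=2$, $d=1$, $A=J$ and $H=-2$. The eigenvalues $1$ and $-1$ tie, and the update is $(x_1,x_2)\mapsto(-x_2,-x_1)$. Whenever $x_1x_2>0$, the cosine equals $1$ at every layer.

**Example 3 (The last sentence of Theorem 3 needs its hypothesis on $H$).** Take $n=d=3$, $A=J$ and $H=e_1e_2^\top$. Every pair is dominating, and both $a_1=0$ and $h=0$ have geometric multiplicity $2$. Since $H^2=0$, we have $X_\ell=X+\ell\,JXH^\top$. All three properties therefore hold whenever $JXH^\top\ne0$, which is true for almost every $X$.

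**Example 4 (Positive attention can have complex eigenvalues).** Let $P$ be a $3\times3$ cyclic permutation matrix. Then $A=\frac14(P+\mathbf 1\mathbf 1^\top)$ is positive and row-stochastic, with eigenvalues $1$ and $\frac14e^{\pm2\pi\mathrm i/3}$.
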